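# LongDR: Near-Lossless Long-Term Truthfulness via Throttling for Single-Parameter Tenants under Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Auctions that switch cloudlets on and off can be truthful in each round and still reward a tenant for using today's bid to change tomorrow's activation status. We determine what it costs to remove this incentive. Suppose that each of $M$ tenants has one private penalty rate in $[1,H]$, constant over time, that switching costs are bounded, and that the operator may throttle a tenant within her public tolerance. We turn every $\rho$-competitive online algorithm for the social cost into a $(1+\varepsilon)\rho$-competitive mechanism. Truthful bidding is dominant over every horizon and for every outcome of the random choices. The additive overhead is polynomial in $M$, $\log H$ and $1/\varepsilon$, while the running time is exponential in $M$. Under these assumptions, the best truthful ratio equals the best algorithmic ratio on every finite metrical task system. The restriction to one rate is necessary: on a two-cloudlet system with a single tenant who has two private rates, every long-term truthful mechanism has ratio at least $H/5$, although a 3-competitive algorithm exists.

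**Index Terms**—Edge demand response, switching cost, online mechanism, metrical task system, black-box reduction

## 1 Introduction

During a demand response event, an edge operator repeatedly decides which cloudlets run and how much service each tenant gives up. Only the tenants know what lost service costs them, and starting a cloudlet is expensive, so the problem is both strategic and online. Chen, Jiao, Liu, and Wang [1] address it with EdgeDR, a sequence of procurement auctions linked by a lazy switching rule. They leave the best achievable competitive ratio open, and they ask how far the operator can lower her payments.

Three obstacles stand in the way of an answer. First, the truthfulness proof in [1] concerns one auction with a given activation status. The long-term argument treats that status as outside the tenant's control, but it is computed from the bids. Second, the ratio in [1] depends on the spread between the best and worst welfare within a slot. Algorithms for metrical task systems avoid such dependence [2], [3], but they need the true costs. Third, the standard tools do not supply incentives for these algorithms. VCG payments require exact optimization, which is impossible online, and the pricing scheme of [4] serves agents who act only once.

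We make two observations. The first is that an online algorithm can be made to have almost no regret against *its own runs on neighboring bid profiles*. The requirement is circular, since improving one run changes what its neighbors must compete with. We break the circle by improving all runs in layers and stopping at a random layer. Two runs with little regret against each other are almost monotone in the bid that separates them.

The second is that throttling, which [1] introduces to save resources, can remove the remaining error exactly and online. The service lost in this way is governed by the largest cumulative error so far, not by the sum of the errors in individual slots.

We combine these observations in a mechanism called LongDR and make the following contributions.

We give a black-box reduction with loss $1+\varepsilon$ for any system with bounded switching costs, provided that each tenant has one constant private rate and can be throttled (Theorems 2 and 3). A tenant cannot gain by lying even if she knows the future input, the other bids, and the random seed. The additive overhead is polynomial, but the running time is exponential in the number of tenants.

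We conclude that, in this setting, incentives do not affect the optimal ratio of any finite metrical task system (Corollary 1). The ratio is $\Theta(\log^2 n)$ on the worst $n$-state metrics and $O(N^2)$ for $N$ cloudlets. For the social cost objective, the open question of [1] thus becomes a purely algorithmic one. We do not determine its exact value for cloudlets.

We obtain the same guarantee for the operator's own expenditure, payments included, when the rates have known independent regular priors (Theorem 4).

We finally show that with two private rates, an exactly truthful mechanism may be no better, up to a constant factor, than one that ignores the bids (Theorem 5). This also covers rates that change in every slot, as in [1]. Approximate truthfulness remains achievable for any fixed number of constant rates (Theorem 6).

## 2 Model and Problem Formulation

**System Settings.** The system has a state set $X$, an initial state $x_0$, and switching costs $\delta(x,x')\in[0,D]$, where $D>0$. There are $M$ tenants and an unknown number $T$ of slots. At the start of slot $t$, the public input reveals a finite nonempty set of actions. An action $a$ specifies a state $x(a)$, an operator cost $g(a)\ge0$, and a degradation $z_j(a)\in[0,\bar z_{jt}]$ for every tenant $j$. The tolerance $\bar z_{jt}$ is public. The input is fixed in advance and does not depend on bids or earlier actions.

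After choosing $a$, the operator may *throttle* tenant $j$, that is, deliver any degradation $q_{jt}\in[z_j(a),\bar z_{jt}]$. This affects neither $g$ nor the other tenants. Adding delay or limiting a request rate has this effect.

Tenant $j$ has a private rate $c_j\in[1,H]$, where $H\ge2$, and incurs the cost $c_jq_{jt}$. More generally, degradations, tolerances and rates may have $d$ coordinates, and the cost is then an inner product. We assume $d=1$ in Sections 4 and 5.

In the setting of [1], $X=\{0,1\}^N$ and $\delta(x,x')=\sum_k\alpha_k[x'_k-x_k]^+$. An action is a feasible choice of active cloudlets, workload placement, resource levels and local generation. The cost $g$ collects maintenance, generation, and the shortfall from the best placement values. A tenant with the same penalty at all access points has $d=1$.

**Auction Design.** Each tenant submits a bid $b_j$ before slot 1. In each slot, the mechanism chooses an action, the degradations $q_{jt}$, and the payments $r_{jt}$. The utility of tenant $j$ through slot $t$ is $\sum_{\tau\le t}(r_{j\tau}-c_jq_{j\tau})$.

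The mechanism is *long-term truthful* if the bid $c_j$ maximizes this utility for every $t$, every input, all bids of the others, and every random seed. It is *individually rational* if a truthful tenant has nonnegative utility in every slot.

**Problem Formulation.** A *run* $R=(a_1,a_2,\dots)$ is a sequence of actions. Under a rate profile $w$, its cost in slot $t$ is
$$C_t(R;w)=\delta\big(x(a_{t-1}),x(a_t)\big)+g(a_t)+\sum_j w_jz_j(a_t),$$
where $x(a_0)=x_0$. We write $C_I$ for the sum over an interval $I$, and put $\mathrm{OPT}(w)=\min_R C_{[1,T]}(R;w)$. All terms are nonnegative, so
$$u\le\kappa w \text{ and } \kappa\ge1\quad\Longrightarrow\quad \mathrm{OPT}(u)\le\kappa\,\mathrm{OPT}(w).\tag{1}$$

The social cost of a mechanism is the cost of its run under $c$, with $q_{jt}$ in place of $z_j(a_t)$. The mechanism is $r$-competitive if, under truthful bids, its expected social cost is at most $r\,\mathrm{OPT}(c)$ plus a constant independent of the input and of $c$. This objective has the same optimal schedules as the welfare objective of [1], but the two notions of ratio differ. All our results concern cost.

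We are given a possibly randomized online algorithm $A$ that is told the rates. We assume only that, for some $\rho\ge1$ and $\beta\ge0$, its run $A(w)$ satisfies
$$\mathbb E\,C_{[1,T]}(A(w);w)\le\rho\,\mathrm{OPT}(w)+\beta\qquad\text{for all } w\in[1,H]^{Md}.$$

**Algorithmic Challenges.** For $d=1$, truthfulness requires a tenant's cumulative degradation to be nonincreasing in her bid [5], [6], and this must hold at every time. Competitiveness gives no such property. A high bid may move the system to a state that suits the tenant now but serves her badly once her load shifts. Equalizing the degradation of different bids slot by slot is also too expensive, because two equally good runs may degrade a tenant in different slots.

## 3 Algorithm for Stable Simulation

### 3.1 Layered Algorithm Design

Fix $\varepsilon\in(0,1/2]$ and let
$$L=\lceil(\ln H)/\varepsilon\rceil,\qquad K=H^{1/L},\qquad v_\ell=K^\ell\quad(1\le\ell\le L).$$
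Since $\ln H>\varepsilon$, we have $\varepsilon/2\le\ln K\le\varepsilon$. Hence $K-1\ge\varepsilon/2$ and $K\le e^\varepsilon<2$. Rounding a rate up to the next $v_\ell$ multiplies it by at most $K$.

Let $\mathcal W=\{v_1,\dots,v_L\}^{Md}$. Each $w\in\mathcal W$ has a neighborhood $\mathcal N(w)\subseteq\mathcal W$ that contains $w$ and has at most $m$ elements. The neighborhoods and the number $S$ of layers will be chosen later. Put
$$\eta=\varepsilon/S,\qquad B=mD/\eta,\qquad \Phi(w)=\rho\,\mathrm{OPT}(w)+\beta+3SB.$$
By (1), $\Phi(u)\le\kappa\Phi(w)$ whenever $u\le\kappa w$ and $\kappa\ge1$.

Algorithm 1 follows the best of several alternatives while changing its choice rarely. It applies the perturbed-leader idea [7] to the work function [2] of a uniform metric. Combining online algorithms through an experts rule goes back to Blum and Burch [8].

**Algorithm 1: Tracking**

*Input:* a set $E$ with $|E|\le m$, and costs $\gamma_t(e)\ge0$ revealed at the start of slot $t$.

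1. For each $e\in E$, draw $\theta_e$ independently and uniformly from $[0,B)$, and set $W_0(e)=0$.
2. In slot $t$, set $\widetilde W_t(e)=W_{t-1}(e)+\gamma_t(e)$ and $W_t(e)=\min\{\widetilde W_t(e),\,B+\min_{e'}\widetilde W_t(e')\}$.
3. Output the $e_t$ that minimizes $W_t(e)+\theta_e$, breaking ties in a fixed order.

**Algorithm 2: Layered Improvement**

1. For every $w\in\mathcal W$, let $R_0(w)=A(w)$.
2. For $k=0,\dots,S-1$ and every $w\in\mathcal W$, run an independent copy of Algorithm 1 with $E=\mathcal N(w)$ and $\gamma_t(w')=C_t(R_k(w');w)$. In slot $t$, the run $R_{k+1}(w)$ takes the action of $R_k(e_t)$.
3. Draw one index $k$ uniformly from $\{0,\dots,S-1\}$, and put $R(w)=R_k(w)$ for all $w$.

All random choices are made before slot 1, and in each slot the layers are computed in increasing order. Thus every $R(w)$ is an online run. The family $(R(w))_{w\in\mathcal W}$ does not depend on the bids.

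### 3.2 Performance Analysis

**Lemma 1.** *Algorithm 1 has the following properties.*

*(i) For every outcome of the random choices, every interval $I$, and every $e\in E$,*
$$\sum_{t\in I}\gamma_t(e_t)\le\sum_{t\in I}\gamma_t(e)+2B.$$

*(ii) The expected number of slots $t\in[2,T]$ with $e_t\ne e_{t-1}$ is at most $m\big(1+B^{-1}\min_e\sum_{t\le T}\gamma_t(e)\big)$.*

*Proof.* By construction, $\min W_t=\min\widetilde W_t$ and $\max W_t\le\min W_t+B$. Since $B+\min\widetilde W_t\ge B+\min W_{t-1}\ge W_{t-1}(e)$, we have
$$0\le W_t(e)-W_{t-1}(e)\le\gamma_t(e).\tag{2}$$

(i) Let $\mu_t=\min_e(W_t(e)+\theta_e)$. Then $W_t(e_t)\le\mu_t<\min W_t+B$, so $W_t(e_t)=\widetilde W_t(e_t)$. It follows that
$$\gamma_t(e_t)=\mu_t-\big(W_{t-1}(e_t)+\theta_{e_t}\big)\le\mu_t-\mu_{t-1}.$$
For $I=(s,t]$, the right-hand sides sum to $\mu_t-\mu_s$. We have $\mu_t\le W_t(e)+B$ and $\mu_s\ge W_s(e)-B$, so (2) gives the claim.

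(ii) We may assume $|E|\ge2$. Fix $e$ and all perturbations except $\theta_e$, and put
$$\sigma_t=\min_{e'\ne e}\big(W_t(e')+\theta_{e'}\big)-W_t(e).$$
If $e_{t-1}=e\ne e_t$, then $\sigma_t\le\theta_e\le\sigma_{t-1}$. By (2), the minimum in $\sigma_t$ is nondecreasing in $t$. This event therefore has probability at most $(W_t(e)-W_{t-1}(e))/B$. Summing over $t$ and $e$ gives at most $\sum_eW_T(e)/B\le m(\min W_T+B)/B$. Now apply (2). ∎

Define the cost of $R(w)$ and its regret against its neighbors by
$$F(w)=C_{[1,T]}(R(w);w),$$
$$G(w)=\max_{t\le T,\ w'\in\mathcal N(w)}\Big\{C_{[1,t]}(R(w);w)-C_{[1,t]}(R(w');w)\Big\}.$$
Note that $G(w)\ge0$, since $w\in\mathcal N(w)$.

**Theorem 1.** *For every $w\in\mathcal W$, Algorithm 2 satisfies $\mathbb E F(w)\le e^\varepsilon\Phi(w)$ and $\mathbb E G(w)\le3\Phi(w)/S$.*

*Proof.* Fix $w$. Let $F_k$ and $G_k$ be the two quantities with $R_k$ in place of $R$. Let $J_k$ be $D$ times the number of changes made by the tracker that defines $R_{k+1}(w)$.

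In a slot without a change, including slot 1, the run $R_{k+1}(w)$ costs exactly $\gamma_t(e_t)$. In a slot with a change, it costs at most $\gamma_t(e_t)+D$. The tracker's perturbations are independent of the lower layers, and $w\in\mathcal N(w)$. Hence Lemma 1(ii) gives
$$\mathbb EJ_k\le\eta\,\mathbb EF_k+\eta B.\tag{3}$$
Lemma 1(i) with $e=w$ gives $F_{k+1}\le F_k+2B+J_k$. Thus $\mathbb EF_{k+1}\le(1+\eta)\mathbb EF_k+3B$, and for every $k\le S$,
$$\mathbb EF_k\le(1+\eta)^k(\mathbb EF_0+3kB)\le e^\varepsilon\Phi(w).$$
This proves the first claim.

For the second, take any $t$ and any $w'\in\mathcal N(w)$. Apply Lemma 1(i) on $[1,t]$ with $e=w'$, and on $(t,T]$ with $e=w$. We obtain
$$F_{k+1}\le C_{[1,t]}(R_k(w');w)+C_{(t,T]}(R_k(w);w)+4B+J_k.$$
This holds for every outcome of the random choices, so we may maximize over $t$ and $w'$:
$$G_k\le F_k-F_{k+1}+J_k+4B.$$
In words, any regret in one layer is recovered as a saving in the next. Average over $k$. The differences telescope and $F_S\ge0$, so (3) yields
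$$\mathbb EG(w)\le\frac{\mathbb EF_0}{S}+\eta e^\varepsilon\Phi(w)+5B\le\Big(\frac53+\varepsilon e^\varepsilon\Big)\frac{\Phi(w)}S\le\frac{3\Phi(w)}S.\qquad∎$$

## 4 Online Mechanism for the Long-Term Problem

### 4.1 Online Mechanism Design

Let $d=1$. The neighborhood $\mathcal N(w)$ consists of $w$ and all profiles obtained by moving one tenant up or down by one level. We take
$$m=2M+1,\qquad S=\lceil18ML/\varepsilon^2\rceil.$$
Let $\ell(b)$ be the least $\ell\ge1$ with $v_\ell\ge b$.

**Algorithm 3: LongDR**

1. Collect the bids and put $w_j=v_{\ell(b_j)}$. Set $Q_{j0}(\ell)=0$ for all $j$ and $\ell$.
2. In slot $t$, advance Algorithm 2 and execute the action of $R(w)$.
3. For each $j$ and $\ell$, let $z_{jt}(\ell)$ be the degradation of $j$ in slot $t$ of the run $R(v_\ell,w_{-j})$. Compute
$$Q_{jt}(\ell)=\max_{i\ge\ell}\big\{Q_{j,t-1}(i)+z_{jt}(i)\big\},\qquad q_{jt}(\ell)=Q_{jt}(\ell)-Q_{j,t-1}(\ell).\tag{4}$$
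4. Deliver the degradation $q_{jt}(\ell(b_j))$ to tenant $j$, and pay her
$$r_{jt}=b_j\,q_{jt}(\ell(b_j))+\int_{b_j}^Hq_{jt}(\ell(s))\,ds.\tag{5}$$

Rule (4) throttles a tenant only when a higher bid would otherwise overtake her in cumulative degradation. It is a cumulative form of the output ironing of Parkes and Duong [9]. Rule (5) is the standard single-parameter payment [5], [6].

### 4.2 Performance Analysis

**Theorem 2.** *With one constant private rate per tenant and with throttling, LongDR is feasible, individually rational, and long-term truthful.*

*Proof.* Fix the seed, the input, a tenant $j$, and the other bids, and omit the index $j$. The numbers $z_t(\ell)$ and $Q_t(\ell)$ do not depend on her bid. By (4), $Q_t(\ell)$ is nonincreasing in $\ell$.

Taking $i=\ell$ in (4) gives $q_t(\ell)\ge z_t(\ell)$. Since $Q_{t-1}(i)\le Q_{t-1}(\ell)$ for $i\ge\ell$, we also have $q_t(\ell)\le\max_iz_t(i)\le\bar z_t$. The delivered degradation is therefore feasible.

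A truthful tenant's utility in slot $t$ is $\int_c^Hq_t(\ell(s))\,ds\ge0$. With bid $b$, her utility through slot $t$ is
$$(b-c)Q_t(\ell(b))+\int_b^HQ_t(\ell(s))\,ds.$$
The utility of bid $c$ exceeds this by $\int_c^b\big(Q_t(\ell(s))-Q_t(\ell(b))\big)\,ds$. By monotonicity, this integral is nonnegative both for $b>c$ and for $b<c$. ∎

To bound the cost of throttling, let $Z_{jt}(\ell)=\sum_{\tau\le t}z_{j\tau}(\ell)$. For $\ell<L$, the largest failure of monotonicity so far is
$$V_{jt}(\ell)=\max_{0\le\tau\le t}\big\{Z_{j\tau}(\ell+1)-Z_{j\tau}(\ell)\big\}\ge0.$$

**Lemma 2.** *For all $j$, $t$ and $\ell$, we have $Q_{jt}(\ell)\le Z_{jt}(\ell)+\sum_{h=\ell}^{L-1}V_{jt}(h)$.*

*Proof.* We omit $j$ and use induction on $t$. The case $t=0$ is trivial. Let $i\ge\ell$. Since $V_t$ is nondecreasing in $t$, the induction hypothesis gives
$$Q_{t-1}(i)+z_t(i)\le Z_t(i)+\sum_{h=i}^{L-1}V_t(h).$$
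Moreover, $Z_t(i)-Z_t(\ell)\le\sum_{h=\ell}^{i-1}V_t(h)$. Combine the two bounds and maximize over $i$. ∎

**Theorem 3.** *With one constant private rate per tenant and with throttling, the expected social cost of LongDR under truthful bids is at most*
$$(1+6\varepsilon)\,\rho\,\mathrm{OPT}(c)+3\beta+O\big(M^3\varepsilon^{-7}\ln^2H\big)\,D.$$

*Proof.* Let $w$ be the rounded profile, so that $c\le w\le Kc$. By Lemma 2, the social cost is at most
$$F(w)+\sum_j\ \sum_{\ell=\ell(c_j)}^{L-1}w_jV_{jT}(\ell).\tag{6}$$
Fix one term of the double sum. Put $u=(v_\ell,w_{-j})$ and $u'=(v_{\ell+1},w_{-j})$, which are neighbors of each other. For a slot $t$ and a profile $y$, let
$$\Delta(y)=C_{[1,t]}(R(u);y)-C_{[1,t]}(R(u');y).$$
By the definition of regret, $\Delta(u)\le G(u)$ and $-\Delta(u')\le G(u')$. The profiles differ only in coordinate $j$, so
$$\Delta(u)-\Delta(u')=(K-1)\,v_\ell\,\big(Z_{jt}(\ell+1)-Z_{jt}(\ell)\big).$$
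Maximizing over $t$ gives
$$(K-1)\,v_\ell\,V_{jT}(\ell)\le G(u)+G(u').$$

Since $v_\ell\ge w_j$, we have $\Phi(u)\le(v_\ell/w_j)\Phi(w)$ and $\Phi(u')\le K(v_\ell/w_j)\Phi(w)$. Theorem 1 now yields
$$w_j\,\mathbb EV_{jT}(\ell)\le\frac{3(1+K)}{S(K-1)}\,\Phi(w)\le\frac{18}{S\varepsilon}\,\Phi(w).$$
The double sum has at most $ML$ terms, so its expectation is at most $\varepsilon\Phi(w)$. By Theorem 1 and (1), the expectation of (6) is at most
$$(e^\varepsilon+\varepsilon)\big(e^\varepsilon\rho\,\mathrm{OPT}(c)+\beta+3SB\big).$$

For $\varepsilon\in[0,1/2]$, we have $e^\varepsilon+\varepsilon\le3$. We also have $(e^\varepsilon+\varepsilon)e^\varepsilon\le1+6\varepsilon$, because the left side is convex and the inequality holds at both endpoints. Finally, $SB=mDS^2/\varepsilon$ and $S=O(M\varepsilon^{-3}\ln H)$. ∎

LongDR simulates at most $L^M$ copies of $A$ and $SL^M$ trackers. It is thus a polynomial-time reduction when $M$ is constant, but not in general.

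For a finite metric space $(X,\delta)$, let $\rho^*(X)$ be the infimum of the randomized competitive ratios of its metrical task system. We use two published bounds. Every $n$-point metric has $\rho^*(X)=O(\log^2n)$ [3], and some $n$-point metrics have $\rho^*(X)=\Omega(\log^2n)$ [10].

**Corollary 1.** *Fix a finite metric space $X$, the number $M$ of tenants, and $H$. With one constant private rate per tenant and with throttling, the infimum of the competitive ratios of long-term truthful, individually rational mechanisms is exactly $\rho^*(X)$. Its worst-case value over $n$-point metrics is $\Theta(\log^2n)$. For $N$ cloudlets with arbitrary positive start-up costs, the ratio $O(N^2)$ is achievable.*

*Proof.* Given $w$, define the task
$$f_t(x)=\min\Big\{g(a)+\sum_jw_jz_j(a):\ a\text{ is available in slot }t,\ x(a)=x\Big\}.$$
Replace infinite values by $\min f_t+2D$, which cannot increase the optimum. Run a task system algorithm on these tasks, and take the best action in the state it selects. If that state has no action, take the best action overall. By the triangle inequality, this detour costs at most $2D$. We obtain an algorithm $A$ whose ratio is arbitrarily close to $\rho^*(X)$, and Theorems 2 and 3 apply.

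Conversely, inputs without degradation encode arbitrary task sequences, so no mechanism beats $\rho^*(X)$.

For cloudlets, $\delta$ differs from the metric $\frac12\sum_k\alpha_k|x_k-x_k'|$ by a telescoping term whose total is at most $\frac12\sum_k\alpha_k$ in absolute value. Apply the upper bound with $n=2^N$. ∎

## 5 Payment Mechanism for the Operator

Section 5 of [1] lowers the operator's expenditure by scaling down the part of each payment that exceeds the declared cost. This does not preserve truthfulness in general, because the allocation determines truthful payments up to a term independent of the bid [5]. For example, a tenant who is paid exactly her declared cost gains from any overbid that leaves her positive degradation unchanged. The operator can instead save by changing the allocation.

Let the rates be independent, with known distribution functions $P_j$ and positive densities $p_j$ on $[1,H]$. Assume that the virtual rates $\varphi_j(c)=c+P_j(c)/p_j(c)$ are nondecreasing and at most $H'$, and that $A$ is $\rho$-competitive for rates in $[1,H']$. The operator's *expenditure* is the sum of the switching costs, the costs $g$, and the payments.

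**Theorem 4.** *Under these assumptions and those of Theorem 3, there is a long-term truthful, individually rational online mechanism whose expected expenditure on every input is at most*
$$(1+6\varepsilon)\rho\,Y^*+3\beta+O\big(M^3\varepsilon^{-7}\ln^2H'\big)D.$$
*Here $Y^*$ is the infimum of the expected expenditure over all Bayesian truthful, interim individually rational mechanisms that know the input in advance.*

*Proof.* Run LongDR for the range $[1,H']$ on the values $\varphi_j(b_j)$. Pay according to (5), integrating up to $H$ and replacing $\ell(\cdot)$ by $\ell(\varphi_j(\cdot))$. Cumulative degradation is still nonincreasing in the bid, so the proof of Theorem 2 applies.

Consider any Bayesian truthful mechanism, and let $Q_j$ be the total degradation it delivers to $j$. By Myerson's identity [5], its expected payment to $j$ is $\mathbb E[\varphi_j(c_j)Q_j]$ plus her interim utility at rate $H$. That utility is nonnegative for every competing mechanism, so $Y^*\ge\mathbb E\,\mathrm{OPT}(\varphi(c))$. For our mechanism it is zero, so our expected expenditure equals our expected social cost under the rates $\varphi(c)$. Apply Theorem 3. ∎

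## 6 Tenants with Several Private Rates

### 6.1 Exact Truthfulness

The following bound holds even for a weaker notion of truthfulness, in which utilities are averaged over the random seed.

**Theorem 5.** *For every $H\ge2$, there is a system with two cloudlets and one tenant, whose two constant private rates lie in $[1,H]$, with the following properties. It admits a 3-competitive online algorithm. Every mechanism that is truthful in expectation over every horizon has competitive ratio at least $H/5$, even with throttling.*

*Proof.* Exactly one cloudlet is on in each slot, a switch costs $\alpha=H^2$, and $g=0$. The tenant has load at access point 1 in odd slots and at access point 2 in even slots, with rates $c_1$ and $c_2$. Load at access point $i$ suffers degradation 0 if cloudlet $i$ is on, and 1 otherwise. The tolerance is 1 at the loaded access point and 0 at the other. This is a two-state metrical task system, so it has a 3-competitive algorithm [2]. Over $2T$ slots,
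$$\mathrm{OPT}(c)\le\alpha+T\min(c_1,c_2).$$

Consider a truthful mechanism with ratio $r$ and additive constant $\beta'$. Let $U_t(c)$ be the truthful expected utility through slot $t$. Let $Q_t(c)=(Q_t^1(c),Q_t^2(c))$ be the expected cumulative degradations. By truthfulness, $U_t$ is a maximum of affine functions and has the subgradient $-Q_t(c)$ at $c$. In particular, $Q_t$ is measurable, and differences of $U_t$ along segments are integrals of $-Q_t$.

If $t$ is odd, then $Q_t^2=Q_{t-1}^2$, so $U_t-U_{t-1}$ does not depend on $c_2$. Taking its difference between $c_1=H/2$ and $c_1=H$ shows that
$$\int_{H/2}^H\big(Q_t^1-Q_{t-1}^1\big)(s,c_2)\,ds$$
does not depend on $c_2$. For even $t$, the integrand is zero. Summing over $t\le2T$, we find that
$$\bar Q^1=\frac2H\int_{H/2}^HQ_{2T}^1(s,c_2)\,ds$$
is independent of $c_2$.

Evaluate this average at $c_2=1$. For $s\ge H/2$, competitiveness gives $(H/2)Q_{2T}^1(s,1)\le r(\alpha+T)+\beta'$. The average $\bar Q^2$ is defined and bounded symmetrically. Therefore
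$$\bar Q^1+\bar Q^2\le\frac4H\big(r(\alpha+T)+\beta'\big).\tag{7}$$

In each pair of slots $2i-1$ and $2i$, the mechanism either switches or delivers degradation at least 1. Hence, for every $c$,
$$\alpha\big(T-Q_{2T}^1(c)-Q_{2T}^2(c)\big)\le r(\alpha+HT)+\beta'.$$
Average this over $[H/2,H]^2$, apply (7), divide by $T$, and let $T\to\infty$. We obtain $\alpha(1-4r/H)\le rH$, which gives $r\ge H/5$. ∎

The bound is tight up to a constant factor. A mechanism that ignores the bids, runs $A(1,\dots,1)$, and pays $H$ per unit of degradation is truthful and $\rho H$-competitive.

Postponing payments does not avoid the bound, since the load may stop after any slot. The bound also applies when rates and bids change in every slot and the tenant knows her own future rates, because the types above form a subset of that type space.

### 6.2 Approximate Truthfulness

**Theorem 6.** *Let every tenant have $d$ constant private rates, and put*
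$$\Psi(c)=e^\varepsilon\rho\,\mathrm{OPT}(c)+\beta+O\big(ML^d\varepsilon^{-3}\big)D.$$
*There is an individually rational mechanism that never throttles and has expected social cost at most $e^\varepsilon\Psi(c)$ under truthful bids. If the others bid $c_{-j}$, the expected gain of tenant $j$ from lying is at most $5\varepsilon\Psi(c)$. This holds even if she chooses the lie and a horizon $t\le T$ after seeing the seed.*

*Proof.* Let $\mathcal N(w)$ contain all profiles that differ from $w$ in the rates of at most one tenant. Take $m=ML^d$ and $S=\lceil1/\varepsilon\rceil$. Round the bids up to $w$ and execute $R(w)$. Under truthful bids, $c\le w$ and $\Phi(w)\le\Psi(c)$, so Theorem 1 gives the cost bound.

Use the Groves payments [11]
$$r_{jt}=h_{jt}-C_t\big(R(w);(0,w_{-j})\big),\qquad h_{jt}=\max_{u\in\mathcal W:\ u_{-j}=w_{-j}}C_t(R(u);u).$$
The term $h_{jt}$ does not depend on the bid of $j$. Let $w$ be the profile produced by her truthful bid, and put $y=(c_j,w_{-j})$, so that $y\le w\le Ky$. If her bid produces $w'$, her utility in slot $t$ is $h_{jt}-C_t(R(w');y)$. For $w'=w$, this is nonnegative.

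Write $Y=C_{[1,t]}(R(w);w)\le F(w)$. Her gain through slot $t$ is
$$C_{[1,t]}(R(w);y)-C_{[1,t]}(R(w');y)\le Y-\frac{Y-G(w)}K\le\varepsilon F(w)+G(w).$$
The last expression depends on neither $t$ nor $w'$. By Theorem 1, its expectation is at most $(\varepsilon e^\varepsilon+3\varepsilon)\Phi(w)\le5\varepsilon\Psi(c)$. ∎

## 7 Related Work

Metrical task systems are due to Borodin, Linial, and Saks [2], and their worst-case randomized ratio follows from [3] and [10]. Cohen et al. [4] give $O(n)$-competitive posted prices when each agent owns a single task, which may be an arbitrary private vector. Awerbuch, Azar, and Meyerson [12] reduce truthful online mechanisms to online optimization, with a logarithmic loss, for customers who arrive once. In both settings, an agent has no stake in the later states that her report influences.

For persistent agents, Deng et al. [13] study online combinatorial auctions with myopic bidders. Feldman et al. [14] show that forward-looking bidders can raise the competitive ratio of online matching when payments must be prompt. Chawla et al. [15] switch with low regret among scheduling mechanisms that are already truthful. The dynamic pivot mechanism [16] is exactly efficient, but it needs a stochastic model of the future.

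Among black-box reductions, Hartline and Lucier [17] preserve welfare in Bayesian settings. Chawla, Immorlica, and Lucier [18] and Suksompong [19] prove limits on prior-free reductions that make few queries. Those problems are offline, where unlimited computation would permit VCG. Our obstacle is the unknown future, which computation does not remove.

Two earlier ideas are closest to our construction. The second-chance mechanism of Nisan and Ronen [20] reruns an offline algorithm on altered reports and keeps the best outcome. Algorithm 2 is an online, iterated relative of it that bounds the regret at every profile. The output ironing of Parkes and Duong [9] restores monotonicity in an online stochastic policy by cancelling decisions. Theorem 1 and Lemma 2 show that, after layered improvement, such a correction costs only an $\varepsilon$ fraction on adversarial inputs, up to an additive term. We know of no earlier reduction that attains the optimal ratio of every metrical task system while being exactly truthful for forward-looking agents.

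## 8 Conclusion

When each tenant has one constant private rate and can be throttled, long-term truthfulness costs an arbitrarily small factor in any system with bounded switching costs. With two private rates, it can cost a factor of order $H$. Three questions remain for the single-rate case: whether the reduction can run in time polynomial in $M$, whether its additive term must depend on $M$, and whether the same guarantees are possible without throttling.
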